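# Short Proofs for the Asymptotic Analysis of Federated Learning Under Event-Triggered Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Event-triggered federated learning (FL) saves communication by withholding models that have changed little. He, Yi, Zhao, Johansson and Gupta stated three theorems on such an algorithm, for losses with Lipschitz gradients and unbiased gradient noise of bounded variance. We give a short treatment of all three that uses no stochastic approximation theorem and no martingale central limit theorem. For strongly convex losses, one comparison removes the triggering errors, and one scalar recursion yields both the rates and the Gaussian limits. Under the original hypotheses, we prove the theorem on convergence in expectation, with a larger range of exponents, and the asymptotic normality of the iterates, with a sign in the covariance corrected. Three other assertions fail as printed, and we give counterexamples and prove corrected versions. Almost-sure convergence holds if the stationary point is unique. The little-o almost-sure rate holds under a little-o bound on the thresholds. Efficiency of the time average and its loss bound hold under smaller thresholds, or under the original thresholds and an anti-concentration condition on the noise.**

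***Index Terms*—Federated learning, event-triggered communication, stochastic gradient descent, asymptotic normality, averaging.**

## I. INTRODUCTION

In federated learning, $n$ edge devices train a common model while keeping their data to themselves. Device $j$ has a loss $f_j:\mathbb R^m\to\mathbb R$ and can compute a stochastic gradient $\nabla f_j(w,\xi_j(t))$ from a local sample $\xi_j(t)$. With the help of a server, the devices seek

$$w^*=\arg\min_{w\in\mathbb R^m} f(w),\qquad f=\frac1n\sum_{j=1}^n f_j. \tag{1}$$

Exchanging models in every round is expensive. In the algorithm of He et al. [1], each node therefore transmits only when its model has moved by more than its own threshold. The main results of [1] are three theorems, on convergence in expectation, almost-sure convergence and asymptotic distribution. Our aim is to prove them, as far as they are true, by one elementary method.

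### A. Related Work

Event-triggered stochastic gradient descent (SGD) was studied in [2], [3] with step sizes of prescribed form. The analysis in [1] allows general step sizes and uncoordinated thresholds. Its first theorem comes from a chain of loss and gradient comparisons among three model sequences. The other two rely on a stability theorem from [4] and on convergence, rate and normality theorems from [5], [6].

Direct arguments are known for SGD without triggering, and we borrow from them. Rates in expectation come from Chung's lemma [7]. Almost-sure convergence comes from supermartingales [8], which Liu and Yuan [9] rescale to obtain rates. Fabian [10] proves normality by a recursion for characteristic functions, and his is the argument closest to our Lemma A.2. The distance used in that lemma is a Fourier metric of the kind studied in [11].

Efficiency of averaging is due to Ruppert [12] and to Polyak and Juditsky [13], whose proof combines estimates of matrix products with a martingale central limit theorem (CLT). See [14, Sec. 12.3] for a recent exposition. We use summation by parts, as Bach and Moulines [15] do. The sharp mean-square bounds for averages in [15], [16] pass through fourth moments, which the assumptions of [1] do not supply.

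Our auxiliary sequence is a variant of the virtual iterates of [17], [18]. A bias at the scale $t^{-1/2}$, similar to the one in Section III-C, occurs for compressed communication in [19].

### B. Contributions

The ingredients above are known. The simplification lies in how few steps are needed once they are combined as follows.

- We compare the algorithm with an untriggered recursion driven by the same noise. Two one-line inequalities result, and the rate in expectation follows from a scalar lemma.
- The same lemma, applied to the distance from the limiting Gaussian, gives both CLTs. This part needs no almost-sure convergence, truncation, stopping times, matrix products or martingale CLT.
- We prove the $O(1/(nt))$ loss bound for the time average under the hypotheses of Theorem II.3 2), which do not include fourth moments.
- Wherever our statement falls short of the one printed in [1], an example shows that the printed one is false.

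Beyond elementary analysis and probability, we use two textbook facts. A nonnegative supermartingale converges almost surely to a finite limit (Doob). Pointwise convergence of characteristic functions to that of a given law implies convergence in distribution to that law (Lévy).

### C. Notations and Paper Outline

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, and $\|Z\|_{L^\infty}$ is the essential supremum of $\|Z\|$. The samples $\xi_j(k)$ with $k<t$ generate $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Constants denoted by $C$ do not depend on $t$. We set $1/0=\infty$.

*Paper outline:* Section II states the results, numbered as in [1]. Section III gives the counterexamples, and Section IV concludes. Complete proofs are in the Appendix.

## II. MAIN RESULTS

### A. Event-Triggered FL Algorithm

We write $x_t$ for the model most recently broadcast by the server.

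> **Algorithm 1** (Event-triggered FL [1])
>
> The inputs are deterministic: a model $x_0=w_a(0)$, step sizes $\eta_t>0$, and thresholds $\mu_j(t),\mu_a(t)\ge0$. For $t=1,2,\dots$:
>
> 1. Device $j$ computes $w_j(t)=x_{t-1}-\eta_{t-1}\nabla f_j(x_{t-1},\xi_j(t-1))$.
> 2. It uploads $w_j(t)$ if $t=1$ or if the distance from its previous upload exceeds $\mu_j(t)$.
> 3. The server sets $w_a(t)$ to the mean of the devices' latest uploads.
> 4. If $\|w_a(t)-x_{t-1}\|>\mu_a(t)$, the server broadcasts $x_t=w_a(t)$. Otherwise $x_t=x_{t-1}$.

Define

$$\epsilon_{j,t}=\nabla f_j(x_t,\xi_j(t))-\nabla f_j(x_t),\qquad \epsilon_t=\frac1n\sum_j\epsilon_{j,t},\qquad \bar\mu_t=\mu_a(t)+\frac1n\sum_j\mu_j(t).$$

The standing assumptions are those of [1].

**Assumption II.1:** The loss $f$ is radially unbounded and has a unique minimizer $w^*$. Each $\nabla f_j$ is $L$-Lipschitz.

**Assumption II.2:** For all $j$ and $t$, $\mathbb E_t\epsilon_{j,t}=0$ and $\mathbb E_t\|\epsilon_{j,t}\|^2\le\sigma^2$ a.s.

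Let $G_t(w)=w-\eta_t\nabla f(w)$. The mean of the local models $w_j(t+1)$ is $G_t(x_t)-\eta_t\epsilon_t$. Let $r_{t+1}$ be the larger of the distances from this mean to $x_{t+1}$ and to $w_a(t+1)$. The triggering rules give

$$r_t\le\bar\mu_t,\qquad \|w_a(t)-x_t\|\le\bar\mu_t. \tag{2}$$

### B. Convergence in Expectation

The first result requires no convexity.

**Proposition II.1:** Under Assumptions II.1 and II.2, if $\sum_t(\eta_t^2+\bar\mu_t)<\infty$, then $\sum_t\eta_t\mathbb E\|\nabla f(w_a(t))\|^2<\infty$.

*Proof:* See Appendix A. □

**Assumption II.3:** The loss $f$ is $s$-strongly convex with $s>0$. Moreover, $\eta_t\to0$ and $1/\eta_{t+1}-1/\eta_t\to\kappa\in[0,\infty)$.

Under this assumption, expanding $\|G_t(w)-G_t(w')\|^2$ shows that $G_t$ is Lipschitz with constant

$$q_t=(1-2s\eta_t+L^2\eta_t^2)^{1/2}=1-s\eta_t+o(\eta_t).$$

Feed the noise of Algorithm 1 into a recursion without triggering:

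$$y_0=x_0,\qquad y_{t+1}=G_t(y_t)-\eta_t\epsilon_t. \tag{3}$$

The noise is still evaluated at $x_t$, so it cancels exactly when the two recursions are subtracted. Thus $d_t=\max\{\|x_t-y_t\|,\|w_a(t)-y_t\|\}$ satisfies

$$d_{t+1}\le q_td_t+r_{t+1}. \tag{4}$$

Since $G_t(w^*)=w^*$ and $\mathbb E_t\epsilon_t=0$, we also have

$$\mathbb E_t\|y_{t+1}-w^*\|^2\le q_t^2\|y_t-w^*\|^2+\sigma^2\eta_t^2. \tag{5}$$

Inequality (4) has no noise term, and (5) has no triggering term.

**Theorem II.1:** Under Assumptions II.1–II.3, let $\bar\mu_t=O(\eta_t^\rho)$ with $\rho>1$. For every $0\le\delta<\min\{1,2(\rho-1),2s/\kappa\}$,

$$\mathbb E\|w_a(t)-w^*\|^2=o(\eta_t^\delta),\qquad \mathbb Ef(w_a(t))-f(w^*)=o(\eta_t^\delta).$$

*Proof:* The scalar Lemma A.1 is applied once to (4) and once to (5). See Appendix B. □

*Remark II.1:* This contains [1, Theorem II.1], which covers $\delta<\min\{1,\rho-1,s/(2\kappa)\}$ and also assumes that $\eta_t^2$ and $\bar\mu_t$ are summable.

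### C. Almost-Sure Convergence

**Theorem II.2:** Let Assumptions II.1 and II.2 hold.

1) Suppose that $\sum_t\eta_t=\infty$, that $\sum_t(\eta_t^2+\bar\mu_t)<\infty$, and that $w^*$ is the only stationary point of $f$. Then $w_a(t)\to w^*$ and $f(w_a(t))\to f(w^*)$ a.s.

2) Suppose that Assumption II.3 holds, that $0<\delta<\min\{1/2,s/\kappa\}$, and that $\sum_t\eta_t^{2(1-\delta)}<\infty$. If $\bar\mu_t=O(\eta_t^{1+\delta})$, then
$$\|w_a(t)-w^*\|=O(\eta_t^\delta),\qquad f(w_a(t))-f(w^*)=O(\eta_t^{2\delta})\quad\text{a.s.}$$
The statement also holds with $o$ in place of all three $O$'s.

*Proof:* Each part follows from the convergence of one nonnegative supermartingale. See Appendix C. □

*Remark II.2:* For part 1), [1] assumes a unique minimizer, but its proof uses uniqueness of the stationary point. For part 2), [1] states the $o$ conclusion under the $O$ hypothesis. Sections III-A and III-B show that both statements need correction.

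### D. Asymptotic Distribution

The next assumption is [1, Assumption II.5].

**Assumption II.4:** The loss $f$ is $s$-strongly convex and of class $C^3$. There are constant matrices $S_j$ and a number $p>2$ such that, a.s.,

$$\mathbb E_t[\epsilon_{j,t}\epsilon_{j,t}^\top]\to S_j,\qquad \mathbb E_t[\epsilon_{i,t}\epsilon_{j,t}^\top]=0\ \ (i\ne j),\qquad \mathbb E_t\|\epsilon_{j,t}\|^p\le C.$$

Put $H=\nabla^2f(w^*)$, $S_0=n^{-2}\sum_jS_j$ and $\hat w_a(t)=t^{-1}\sum_{k=1}^tw_a(k)$.

**Theorem II.3:** Let Assumptions II.1, II.2 and II.4 hold. Let $\eta_t=t^{-v}$ for $t\ge1$, with $v\in(1/2,1)$, and let $\bar\mu_t=o(\eta_t^{3/2})$.

1) The iterates are asymptotically normal:
$$\frac{w_a(t)-w^*}{\sqrt{\eta_t}}\xrightarrow{d}N(0,S),\qquad S=\int_0^\infty e^{-H\tau}S_0e^{-H\tau}\,d\tau.$$

2) Suppose in addition that one of the following holds:

   (a) $\bar\mu_t=o(\eta_t/\sqrt t)$;

   (b) $v\ge2/3$, and the conditional law given $\mathcal F_t$ of each of $\epsilon_{1,t},\dots,\epsilon_{n,t},\epsilon_t$ assigns mass at most $C\ell$ to every ball of radius $\ell$, for all $\ell>0$.

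   Then $\sqrt t\,(\hat w_a(t)-w^*)\xrightarrow{d}N(0,H^{-1}S_0H^{-1})$, and
$$\limsup_{t\to\infty}\ t\,\big(\mathbb Ef(\hat w_a(t))-f(w^*)\big)\le\frac{L\sigma^2}{2s^2n}. \tag{6}$$

*Proof:* By (4), it suffices to study $y_t$. Lemma A.2 is applied to the rescaled $y_t$ and to the normalized sum of the noise. Summation by parts connects the latter with the time average. See Appendix D. □

*Remark II.3:* Part 1) is [1, Theorem II.3 1)], stated there for $v\in(2/3,1)$ and with the minus signs in $S$ missing. Part 2) is stated in [1] without (a) or (b), and Section III-C refutes that version. The loss bound is inferred in [1] from convergence in distribution. That does not control second moments, so we prove (6) separately.

## III. COUNTEREXAMPLES

In all three examples, $n=m=1$ and the device threshold is zero. Hence $w_a(t)=w_1(t)$ and $\bar\mu_t=\mu_a(t)$. The proofs in the Appendix do not depend on this section.

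### A. A Second Stationary Point

The loss $f(w)=w^2/2+5(1-\cos w)$ satisfies Assumption II.1 with $w^*=0$. Its derivative $w+5\sin w$ changes sign on $(\pi,3\pi/2)$. Started at a zero in this interval with exact gradients, the algorithm never moves. A unique minimizer is therefore not enough in Theorem II.2 1).

### B. Stalling at the Threshold

Take $f(w)=w^2/2$ with exact gradients. Let $x_0=1$, $\eta_t=1/(t+2)$ and $\mu_a(t+1)=\eta_t^{1+\delta}$, where $0<\delta<1/2$. All hypotheses of [1, Theorem II.2 2)] hold, with $s=\kappa=1$.

Here $x_{t+1}=(1-\eta_t)x_t$ if $x_t>\eta_t^\delta$, and $x_{t+1}=x_t$ otherwise. Induction gives $x_t\ge\eta_t^\delta/2$, so

$$w_a(t+1)=(1-\eta_t)x_t\ge\eta_t^\delta/4.$$

The error is not $o(\eta_t^\delta)$. With $\rho=1+\delta$, this also shows that the bound $2(\rho-1)$ in Theorem II.1 cannot be increased.

### C. Bias of the Time Average

Take $f(w)=w^2/2$ and $\eta_t=t^{-v}$ with $v\in(2/3,1)$. Fix $\alpha\in(1,1/v]$, and let $h$ be a bounded Lipschitz function equal to $(|w|^\alpha-w)/2$ on $[-1,1]$. Draw $\xi_1(t)=(\theta_t,\beta_t)$ independently and uniformly from $\{(2,0),(-1,1),(-1,-1)\}$, and set

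$$\nabla f_1(w,\xi_1(t))=w+\theta_th(w)+\beta_t,\qquad \mu_a(t+1)=\eta_t^{1+\alpha/2}=o(\eta_t^{3/2}).$$

The noise is bounded and centered, with conditional variance $2h(x_t)^2+2/3$. By Theorem II.2 1) and (2), $x_t\to0$ a.s., so this variance tends to $2/3$. All hypotheses of [1, Theorem II.3] hold.

Almost surely, the following is true for all large $t$. If $\theta_t=-1$, the sampled gradient is close to $\pm1$ and the server broadcasts. If $\theta_t=2$, the sampled gradient is $|x_t|^\alpha$, and the server is silent exactly when $|x_t|\le\sqrt{\eta_t}$. Consequently,

$$x_t=\frac{x_t-x_{t+1}}{\eta_t}-\epsilon_t+b_t,\qquad b_t=|x_t|^\alpha\,\mathbf 1\{\theta_t=2,\ |x_t|\le\sqrt{\eta_t}\}.$$

We have $0\le b_t\le\eta_t^{\alpha/2}$. Theorem II.3 1) and (2) give, with $Z\sim N(0,1/3)$,

$$\mathbb Eb_t/\eta_t^{\alpha/2}\to c:=\tfrac13\,\mathbb E\big[|Z|^\alpha\mathbf 1\{|Z|\le1\}\big]>0.$$

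Let $B_t=\sum_{k=1}^t\eta_k^{\alpha/2}\ge\sqrt t$ and $W_t=B_t^{-1}\sum_{k=1}^t(b_k-\epsilon_k)$. Then $W_t$ is bounded in $L^2$ and $\mathbb EW_t\to c$. By (9) and (10) in the Appendix, $\|x_t\|_{L^2}=O(\sqrt{\eta_t})$. Summing the identity for $x_t$ and using (12) and (2), we obtain

$$\frac{\sqrt t}{B_t}\cdot\sqrt t\,\hat w_a(t)-W_t\to0\quad\text{in probability}.$$

The ratio $\sqrt t/B_t$ tends to $0$ if $\alpha<1/v$, and to $1/2$ if $\alpha=1/v$. If $\sqrt t\,\hat w_a(t)$ had a centered normal limit, then $W_t$ would have a centered limit. Uniform integrability would give $\mathbb EW_t\to0$, a contradiction.

For $\alpha<1/v$, the same argument shows that $\sqrt t\,\hat w_a(t)$ is not tight, so the $O(1/t)$ loss bound fails too. For $\alpha=1/v$, we have $\mu_a(t+1)=\eta_t/\sqrt t$. Thus the CLT for the average fails if $o$ is relaxed to $O$ in condition (a).

## IV. CONCLUSIONS AND FUTURE WORK

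For strongly convex losses, the analysis of Algorithm 1 reduces to (4) and to the untriggered recursion (3). This gives short proofs of the valid assertions of [1] and of corrected forms of the others. Condition (b) permits larger thresholds because it makes silent rounds rare. It remains to determine how much communication can be saved while the time average stays efficient.

## APPENDIX

We translate so that $w^*=0$ and $f(w^*)=0$. All iterates are square integrable, by induction. Integrating the gradient along a segment gives

$$f(w+h)\le f(w)+\nabla f(w)^\top h+\tfrac L2\|h\|^2. \tag{7}$$

In particular, $0\le f(w)\le L\|w\|^2/2$. Each assertion about the loss in the three theorems therefore follows from the corresponding bound on the distance.

### A. Proof of Proposition II.1

Taking $h=-\nabla f(w)/L$ in (7) gives $\|\nabla f\|\le\sqrt{2Lf}\le f+L/2$. Hence (7) yields $f(w+h)\le(1+\mu)(f(w)+L\mu/2)$ whenever $\|h\|\le\mu$.

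Apply this bound to the triggering error, and apply (7) to the gradient step. Once $L\eta_t\le1$, we get

$$\mathbb E_tf(x_{t+1})\le(1+\bar\mu_{t+1})\Big(f(x_t)-\frac{\eta_t}2\|\nabla f(x_t)\|^2+c_t\Big),$$

where $c_t=L(\sigma^2\eta_t^2+\bar\mu_{t+1})/2$ is summable. Put $P_t=\prod_{k>t}(1+\bar\mu_k)$, so that $1\le P_t\le P_0<\infty$ and $P_t\to1$. Then

$$\mathbb E_t[P_{t+1}f(x_{t+1})]\le P_tf(x_t)-\frac{\eta_t}2\|\nabla f(x_t)\|^2+P_0c_t. \tag{8}$$

Taking expectations and summing gives $\sum_t\eta_t\mathbb E\|\nabla f(x_t)\|^2<\infty$. The claim follows because $\|\nabla f(w_a(t))-\nabla f(x_t)\|\le L\bar\mu_t$. □

### B. Proof of Theorem II.1

Note that $\eta_{t+1}/\eta_t\to1$. Lemma A.1, applied to (4) with (2) and then to (5), gives for $\lambda\ge0$

$$\|d_t\|_{L^\infty}=O(\eta_t^\lambda)\quad\text{if }\bar\mu_t=O(\eta_t^{1+\lambda})\text{ and }\lambda\kappa<s, \tag{9}$$

$$\|y_t\|_{L^2}=O(\eta_t^\lambda)\quad\text{if }\lambda\le1/2\text{ and }\lambda\kappa<s. \tag{10}$$

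It also gives (9) with $o$ in place of both $O$'s.

Choose $\lambda$ with $\delta/2<\lambda<\min\{1/2,\rho-1,s/\kappa\}$. Since $\|w_a(t)\|\le\|y_t\|+d_t$, we obtain $\mathbb E\|w_a(t)\|^2=O(\eta_t^{2\lambda})=o(\eta_t^\delta)$. □

### C. Proof of Theorem II.2

Suppose that $X_t\ge0$ is adapted and integrable, and that eventually $\mathbb E_tX_{t+1}\le X_t+a_t$ with summable constants $a_t\ge0$. Then $X_t$ converges a.s., because $X_t+\sum_{k\ge t}a_k$ is eventually a nonnegative supermartingale.

*First conclusion.* By (8), almost surely $f(x_t)$ converges and $\sum_t\eta_t\|\nabla f(x_t)\|^2<\infty$. On such a path, $x_t$ is bounded because $f$ is radially unbounded. Since $\sum_t\eta_t=\infty$, the gradients tend to zero along a subsequence. A further subsequence of $x_t$ converges to a stationary point, which must be $0$. Hence $f(x_t)\to0$, and every limit point of $x_t$ is the minimizer. By (2), $w_a(t)\to0$.

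*Second conclusion.* Let $X_t=\|y_t\|^2/\eta_t^{2\delta}$. For large $t$,

$$q_t(\eta_t/\eta_{t+1})^\delta=1-(s-\delta\kappa)\eta_t+o(\eta_t)\le1.$$

So (5) gives $\mathbb E_tX_{t+1}\le X_t+C\eta_t^{2(1-\delta)}$, and $X_t$ converges a.s. By (10) with $\lambda$ slightly larger than $\delta$, we have $\mathbb EX_t\to0$. Fatou's lemma shows that the limit is zero, that is, $\|y_t\|=o(\eta_t^\delta)$ a.s. Adding (9) with $\lambda=\delta$, in its $O$ or $o$ form, finishes the proof. □

### D. Proof of Theorem II.3

Assumption II.3 holds with $\kappa=0$, so $\|y_t\|_{L^2}=O(\sqrt{\eta_t})$ by (10). Let $g(w)=\nabla f(w)-Hw$. Taylor's formula near $0$ and the Lipschitz bound elsewhere give $\|g(w)\|\le C\min\{\|w\|,\|w\|^2\}$. Therefore

$$y_{t+1}=(I-\eta_tH)y_t-\eta_t\epsilon_t-\eta_tg(y_t),\qquad \mathbb E\|g(y_t)\|=O(\eta_t). \tag{11}$$

*Normality of the iterates.* By (11), $U_t=y_t/\sqrt{\eta_t}$ obeys the recursion of Lemma A.2 with $\gamma_t=\eta_t$, $A=H$ and

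$$R_t=\big(1-\sqrt{\eta_{t+1}/\eta_t}\,\big)U_{t+1}-\sqrt{\eta_t}\,g(y_t).$$

Here $\mathbb E\|R_t\|=O(t^{-1}+\eta_t^{3/2})=o(\eta_t)$, so $U_t\xrightarrow{d}N(0,S)$. By (9), $\|d_t\|_{L^\infty}=o(\sqrt{\eta_t})$. This proves part 1).

*Triggering errors in part 2).* We claim that $\|d_t\|_{L^2}=o(t^{-1/2})$. Under (a), this is (9) with $\lambda=1/(2v)$.

Under (b), note that $r_{t+1}=0$ unless some node is silent at time $t+1$. If device $j$ is silent, then $\epsilon_{j,t}$ lies in a ball with $\mathcal F_t$-measurable center and radius $n\bar\mu_{t+1}/\eta_t$. If only the server is silent, then $\epsilon_t$ lies in such a ball. Hence $\mathbb P(r_{t+1}\ne0)=o(\eta_t^{1/2})$, and $\|r_{t+1}\|_{L^2}=o(\eta_t^{7/4})$ by (2). Taking $L^2$ norms in (4) and applying Lemma A.1 gives $\|d_t\|_{L^2}=o(\eta_t^{3/4})$, which is $o(t^{-1/2})$ since $v\ge2/3$.

In both cases, $\|\sum_{k\le t}d_k\|_{L^2}=o(\sqrt t)$.

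*Normality of the average.* Let $M_t=-t^{-1/2}\sum_{k=1}^{t-1}\epsilon_k$. The noise is orthogonal across times and devices, so $\|M_t\|_{L^2}\le\sigma/\sqrt n$. Also,

$$M_{t+1}=\sqrt{\frac t{t+1}}\,M_t-\frac{\epsilon_t}{\sqrt{t+1}}.$$

Lemma A.2 applies with $\gamma_t=1/t$, $A=I/2$ and $\mathbb E\|R_t\|=O(t^{-3/2})$. It gives $M_t\xrightarrow{d}N(0,S_0)$.

For any sequence with $\|Z_k\|_{L^2}=O(\sqrt{\eta_k})$, summation by parts gives

$$\Big\|\sum_{k=1}^t\frac{Z_k-Z_{k+1}}{\eta_k}\Big\|_{L^2}=\Big\|\sum_{k=1}^t\big(k^v-(k-1)^v\big)Z_k-t^vZ_{t+1}\Big\|_{L^2}=O(t^{v/2})=o(\sqrt t). \tag{12}$$

Write (11) as $Hy_k=(y_k-y_{k+1})/\eta_k-\epsilon_k-g(y_k)$ and sum over $k$. By (12) and the bound on $\sum d_k$,

$$\Big\|\sqrt t\,H\hat w_a(t)-M_t+\frac1{\sqrt t}\sum_{k=1}^tg(y_k)\Big\|_{L^2}\to0. \tag{13}$$

By (11), the term containing $g$ has expected norm $O(t^{1/2-v})\to0$. The CLT for $\hat w_a(t)$ follows.

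*The loss bound.* It suffices to show that this term also tends to zero in $L^2$. Indeed, (13) and $H\succeq sI$ then give $\limsup_t t\,\mathbb E\|\hat w_a(t)\|^2\le\sigma^2/(s^2n)$, which implies (6).

Let $V(w)=\sqrt{1+\|w\|^2}-1$. This function is convex and increasing in $\|w\|$, and

$$\tfrac13\min\{\|w\|,\|w\|^2\}\le V(w)\le\|w\|,\qquad \|\nabla V(w)\|\le\min\{1,\|w\|\},\qquad \nabla^2V\preceq I.$$

In particular, $\|g\|\le CV$. For large $t$ we have $q_t\le1-s\eta_t/2$, so $V(G_t(y_t))\le V(q_ty_t)\le q_tV(y_t)$. Taylor's formula at $G_t(y_t)$ then gives

$$\mathbb E_tV(y_{t+1})\le(1-s\eta_t/2)V(y_t)+\sigma^2\eta_t^2/2.$$

In terms of the martingale differences $\zeta_t=(V(y_{t+1})-\mathbb E_tV(y_{t+1}))/\eta_t$, this reads

$$0\le\frac s2V(y_t)\le\frac{V(y_t)-V(y_{t+1})}{\eta_t}+\zeta_t+\frac{\sigma^2}2\eta_t. \tag{14}$$

Conditional expectation minimizes the mean-square error, so

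$$\mathbb E\zeta_t^2\le\eta_t^{-2}\,\mathbb E\big(V(y_{t+1})-V(G_t(y_t))\big)^2\le\mathbb E\big[\|\epsilon_t\|^2\min\{1,\|y_t\|+\|y_{t+1}\|\}^2\big].$$

The right side tends to zero by Hölder's inequality, since $\epsilon_t$ is bounded in $L^p$ and $y_t\to0$ in probability.

Now sum (14) up to time $t$. Each of the three sums on the right is $o(\sqrt t)$ in $L^2$: the first by (12), the second by orthogonality, and the third because $v>1/2$. Hence $\|\sum_{k\le t}V(y_k)\|_{L^2}=o(\sqrt t)$, as required. □

### E. Useful Lemmas

In both lemmas, $\gamma_t>0$, $\gamma_t\to0$ and $1/\gamma_{t+1}-1/\gamma_t\to\kappa\in[0,\infty)$. The first is a form of Chung's lemma [7], as is [1, Lemma A.3].

**Lemma A.1:** Let $\lambda\ge0$ and $c>\lambda\kappa$. If real numbers $u_t\ge0$ satisfy

$$u_{t+1}\le(1-c\gamma_t+o(\gamma_t))u_t+O(\gamma_t^{1+\lambda}),$$

then $u_t=O(\gamma_t^\lambda)$. The same holds with $o$ in place of both $O$'s.

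*Proof:* Fix $0<c'<c-\lambda\kappa$ and put $z_t=u_t/\gamma_t^\lambda$. Since $\gamma_t/\gamma_{t+1}=1+\kappa\gamma_t+o(\gamma_t)$, eventually

$$z_{t+1}-K\le(1-c'\gamma_t)(z_t-K).$$

This holds for some $K>0$ in the $O$ case, and for every $K>0$ in the $o$ case. As $1/\gamma_t=O(t)$, we have $\sum_t\gamma_t=\infty$, so the product of the factors $1-c'\gamma_t$ tends to zero. Thus $\limsup_t z_t\le K$. □

The second lemma adapts the method of [10]. It measures the distance to the limit law directly and allows a remainder that is small only in mean.

**Lemma A.2:** Let the noise satisfy Assumptions II.2 and II.4, and let $A$ be symmetric positive definite. Suppose that $U_t$ is integrable and $\mathcal F_t$-measurable, with

$$U_{t+1}=(I-\gamma_tA)U_t-\sqrt{\gamma_t}\,\epsilon_t+R_t,\qquad \mathbb E\|R_t\|=o(\gamma_t).$$

Then $U_t\xrightarrow{d}N(0,\Sigma)$, where $\Sigma=\int_0^\infty e^{-A\tau}S_0e^{-A\tau}d\tau$.

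*Proof:* Put $\phi_t(u)=\mathbb Ee^{\mathrm iu^\top U_t}$ and $\psi(u)=e^{-u^\top\Sigma u/2}$. Fix $K>0$. All error terms below are uniform over $\|u\|\le K$.

We may assume $p\le3$, so that $|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le|z|^p$ for real $z$. The noise is conditionally centered and bounded in $L^p$, and $\mathbb E_t[\epsilon_t\epsilon_t^\top]\to S_0$ in $L^1$ by bounded convergence. Therefore

$$\mathbb E\Big|\mathbb E_te^{-\mathrm i\sqrt{\gamma_t}\,u^\top\epsilon_t}-e^{-\gamma_tu^\top S_0u/2}\Big|=o(\gamma_t)\|u\|.$$

Dropping $R_t$ changes $\phi_{t+1}(u)$ by at most $\|u\|\,\mathbb E\|R_t\|$. Conditioning on $\mathcal F_t$ thus gives

$$\phi_{t+1}(u)=e^{-\gamma_tu^\top S_0u/2}\,\phi_t\big((I-\gamma_tA)u\big)+o(\gamma_t)\|u\|. \tag{15}$$

Integrating the derivative of $e^{-A\tau}S_0e^{-A\tau}$ gives $A\Sigma+\Sigma A=S_0$. Hence

$$(I-\gamma_tA)\Sigma(I-\gamma_tA)+\gamma_tS_0=\Sigma+\gamma_t^2A\Sigma A,$$

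so (15) also holds with $\psi$ in place of both $\phi_t$ and $\phi_{t+1}$.

Define

$$D_t=\sup_{0<\|u\|\le K}\frac{|\phi_t(u)-\psi(u)|}{\|u\|},$$

which is finite because both laws have first moments. Let $c>0$ be the least eigenvalue of $A$. For large $t$, the matrix $I-\gamma_tA$ has norm $1-c\gamma_t$ and maps the ball $\|u\|\le K$ into itself. Subtracting the two versions of (15) gives

$$D_{t+1}\le(1-c\gamma_t)D_t+o(\gamma_t).$$

By Lemma A.1 with $\lambda=0$, $D_t\to0$. Since $K$ is arbitrary, Lévy's theorem completes the proof. □

## REFERENCES

[1] X. He, X. Yi, Y. Zhao, K. H. Johansson, and V. Gupta, "Asymptotic analysis of federated learning under event-triggered communication," *IEEE Trans. Signal Process.*, vol. 71, 2023, doi: 10.1109/TSP.2023.3295734.

[2] J. George and P. Gurram, "Distributed stochastic gradient descent with event-triggered communication," in *Proc. AAAI Conf. Artif. Intell.*, vol. 34, 2020, pp. 7169–7178.

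[3] N. Singh, D. Data, J. George, and S. Diggavi, "SPARQ-SGD: Event-triggered and compressed communication in decentralized optimization," *IEEE Trans. Autom. Control*, vol. 68, no. 2, pp. 721–736, 2023.

[4] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[5] H.-F. Chen, *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[6] J. Lei, H.-F. Chen, and H.-T. Fang, "Asymptotic properties of primal-dual algorithm for distributed stochastic optimization over random networks with imperfect communications," *SIAM J. Control Optim.*, vol. 56, no. 3, pp. 2159–2188, 2018.

[7] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, no. 3, pp. 463–483, 1954.

[8] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971, pp. 233–257.

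[9] J. Liu and Y. Yuan, "On almost sure convergence rates of stochastic gradient methods," arXiv:2202.04295, 2022.

[10] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Statist.*, vol. 39, pp. 1327–1332, 1968.

[11] E. Gabetta, G. Toscani, and B. Wennberg, "Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation," *J. Stat. Phys.*, vol. 81, pp. 901–934, 1995.

[12] D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," Cornell Univ., Tech. Rep., 1988.

[13] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, no. 4, pp. 838–855, 1992.

[14] S. Chewi, "Lectures on optimization," arXiv:2605.07006, 2026.

[15] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Adv. Neural Inf. Process. Syst.*, vol. 24, 2011.

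[16] S. Gadat and F. Panloup, "Optimal non-asymptotic bound of the Ruppert–Polyak averaging without strong convexity," arXiv:1709.03342, 2017.

[17] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," arXiv:1507.06970, 2015.

[18] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," arXiv:1809.07599, 2018.

[19] "Statistical inference for federated learning with compressed communication and decayed error feedback," arXiv:2612.43280.
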